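\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}

\title{Linear convergence of the $C$-orthogonal Arnoldi algorithm\\ in the positive definite case: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the differential algebraic equation $Cx'+Gx=u$, where $C$ is symmetric positive semi-definite, $G+G^\top$ is positive definite and $u$ is affine in time. Chen, Cheng and Wang gave a linear convergence bound for the $C$-orthogonal shift-and-invert Arnoldi approximation of the solution component in the range of $C$. We give a short proof of this bound, in exact arithmetic and with some omitted factors in the input terms restored. The proof applies to every disk in the open right half plane that has real centre and contains the $C$-numerical range of the shift-and-invert operator. It needs only inner product identities, one average over the unit circle and a Taylor series. A $2\times2$ example shows that the M\"obius image of an arbitrary disk containing the $C$-numerical range of $G^{-1}C$ cannot be used instead.
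\end{abstract}

\section{Introduction}

The transient simulation of a power delivery network leads to a large and stiff linear system
\begin{equation}\label{sys}
C\frac{dx}{dt}+Gx=u(t),\qquad x(t)\in\mathbb R^N.
\end{equation}
Nodes without capacitance make $C$ singular, so that (\ref{sys}) is a differential algebraic equation. Throughout, $C$ and $G$ are real matrices with
\begin{equation}\label{ass}
\begin{cases}
G+G^\top \text{ positive definite};\\
C\ne0 \text{ symmetric and positive semi-definite}.
\end{cases}
\end{equation}
On one time step the input is taken to be affine, $u(t)=u(0)+tu'(0)$. All computations are in exact arithmetic.

Chen, Cheng and Wang \cite{CCW20} study a shift-and-invert Arnoldi method for (\ref{sys}) whose basis is orthonormal with respect to $C$. Their main result, Theorem~1 of the arXiv version, states that under (\ref{ass}) the error in the range of $C$ decays geometrically with the Krylov dimension. Their proof locates the numerical range of the Krylov operator by the mapping theorem of Berger and Stampfli \cite{BS67}. It then follows the resolvent argument of Hochbruck and Lubich \cite{HL97}, using the power inequality \cite{Ber65,Pea66}, a comparison of the norm with the numerical radius, and a resolvent estimate.

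Two other routes to such bounds are known. Beckermann and Reichel \cite{BR09} estimate the Arnoldi error by the tail of a Faber series. They rely on a bound for Faber polynomials of a matrix, which comes from a positive operator-valued boundary integral \cite{Bec05}; see \cite{Eie93} for ellipses. This is the work closest to ours: on a disk the Faber series is the Taylor series, and our final summation is theirs. The second route uses the numerical range as a spectral set. The constant $2$ is due to Okubo and Ando \cite{OA75} for disks, and was recently obtained in general by Jin \cite{Jin26} and by Lorist and Schwenninger \cite{LoS26}. Liu and Schweitzer \cite{LiS26} apply spectral set bounds to $\varphi$-functions in a weighted inner product.

The proof in this paper uses none of these results, and no lemma from \cite{CCW20}. There are two simplifications. First, under (\ref{ass}) the disks in the theorem can be chosen to bound operator \emph{norms}, and a single identity carries a norm bound through the shift-and-invert transformation. For these disks no theory of numerical ranges is needed, and the constant $4$ improves to $2$. Second, for a disk that only contains the numerical range, one test polynomial supplies the required bound on powers. The individual devices are classical and are credited where they appear. Our contribution is to show that they suffice.

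The statement in \cite{CCW20} also needs care in two places. Its input terms omit factors $tG^{-1}$ and $t^2G^{-1}$, which we restore (Remark~\ref{compare}). Moreover, its disk is the M\"obius image of a disk containing the $C$-numerical range of $G^{-1}C$. We prove that a suitable such disk exists, and that the bound holds whenever the image contains the numerical range of the Krylov operator. For an arbitrary such disk, both that inclusion and the bound can fail.

Sections~\ref{solution} and~\ref{krylov} describe the solution and its approximation. Section~\ref{error} gives the two estimates and the theorem, whose proof is completed in the appendix. The counterexample is in section~\ref{example}.

\subsection{Solutions in the range of $C$}\label{solution}

Let $\cR\subset\mathbb C^N$ be the range of $C$ and $P_C$ the orthogonal projection onto it, so that $CP_C=C$. The form $\langle x,y\rangle_C:=y^*Cx$ is an inner product on $\cR$. We write $\|\cdot\|_C$ for its norm and for the induced operator norm, and $\|\cdot\|$ for the Euclidean ones. Fix a shift $\gamma>0$. By (\ref{ass}), $\Re(z^*Gz)>0$ for all nonzero $z\in\mathbb C^N$, so $G$ and $C+\gamma G$ are invertible. Define two operators \emph{on $\cR$} and two scalar functions,
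\[
B:=P_CG^{-1}C,\qquad S:=P_C(C+\gamma G)^{-1}C,\qquad
g(\mu):=\frac{\mu}{\mu+\gamma},\qquad \sigma(\lambda):=\frac{\lambda^{-1}-1}{\gamma}.
\]
In a basis of eigenvectors of $C$, these operators are the matrices $B_{1,1}$ and $S_{1,1}$ of \cite{CCW20}.

\begin{prop}\label{BS}
Under (\ref{ass}), $\Re\langle By,y\rangle_C>0$ for all nonzero $y\in\cR$, and $S(B+\gamma I)=B$. Hence $B$, $B+\gamma I$ and $S$ are invertible, $S=g(B)$ and $B^{-1}=\sigma(S)$.
\end{prop}

\begin{proof}
The vector $z=G^{-1}Cy$ is nonzero, so $\langle By,y\rangle_C=y^*Cz=(Gz)^*z$ has positive real part. Thus $B$ and $B+\gamma I$ are injective. Multiplying $C(B+\gamma I)=(C+\gamma G)G^{-1}C$ on the left by $P_C(C+\gamma G)^{-1}$ gives $S(B+\gamma I)=B$, that is, $S^{-1}=I+\gamma B^{-1}$.
\end{proof}

Let $x$ solve (\ref{sys}) and put $x_\cR:=P_Cx$. Applying $P_CG^{-1}$ to (\ref{sys}) gives $Bx_\cR'+x_\cR=P_CG^{-1}u$. Fix $t\ge0$, and recall the entire functions $\varphi_1(z)=(e^z-1)/z$ and $\varphi_2(z)=(e^z-1-z)/z^2$. By variation of constants,
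\begin{equation}\label{exact}
x_\cR(t)=e^{-tB^{-1}}P_Cx(0)+\int_0^te^{-(t-s)B^{-1}}B^{-1}P_CG^{-1}u(s)\,ds=\sum_{k=0}^2f_k(S)v_k,
\end{equation}
where
\begin{gather}
f_0(\lambda):=e^{-t\sigma(\lambda)},\qquad f_k(\lambda):=\sigma(\lambda)\,\varphi_k(-t\sigma(\lambda))\quad(k=1,2),\notag\\
v_0:=P_Cx(0),\qquad v_1:=tP_CG^{-1}u(0),\qquad v_2:=t^2P_CG^{-1}u'(0).\label{data}
\end{gather}
Each $f_k$ is analytic on $\mathbb C\setminus\{0\}$.

\subsection{Krylov subspace approximation}\label{krylov}

Let $m\ge1$ and $0\ne v\in\cR$. The Arnoldi algorithm with structured orthogonalization \cite[Algorithm~1]{CCW20} produces a matrix $W_m$, whose columns form a basis of $\cK_m:=\operatorname{span}\{v,Sv,\dots,S^{m-1}v\}$, and a matrix $H_m$, such that
\[
W_m^*CW_m=I,\qquad H_m=W_m^*CSW_m.
\]
(If the iteration breaks down, $W_m$ has fewer than $m$ columns.) Equivalently, for all coefficient vectors $\xi,\eta$,
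\begin{equation}\label{compress}
\eta^*\xi=\langle W_m\xi,W_m\eta\rangle_C,\qquad \eta^*H_m\xi=\langle SW_m\xi,W_m\eta\rangle_C.
\end{equation}
The Arnoldi approximation of $f(S)v$ is $W_mf(H_m)W_m^*Cv$, and its error is
\[
E_m(f,v):=f(S)v-W_mf(H_m)W_m^*Cv.
\]
For $v=0$ both are taken to be zero. The approximate solution $x_a(t)$ is obtained by treating each term of (\ref{exact}) in this way, with its own Krylov subspace. Therefore
\begin{equation}\label{split}
x_\cR(t)-x_a(t)=\sum_{k=0}^2E_m(f_k,v_k).
\end{equation}
The following exactness property is standard \cite{Saa92}.

\begin{prop}\label{poly}
We have $\|W_m^*Cv\|=\|v\|_C$, and $E_m(p,v)=0$ for every polynomial $p$ of degree less than $m$.
\end{prop}

\begin{proof}
The operator $Q=W_mW_m^*C$ fixes every vector of $\cK_m$. Thus $\|W_m^*Cv\|=\|Qv\|_C=\|v\|_C$, and $W_mH_m^jW_m^*Cv=(QS)^jQv=S^jv$ for $0\le j<m$.
\end{proof}

\section{Error analysis}\label{error}

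\subsection{$C$-numerical range}

For an operator $T$ on $\cR$, let
\[
\cF_C(T):=\{\langle Tx,x\rangle_C:\ x\in\cR,\ \|x\|_C=1\},
\]
and let $\cF$ denote the Euclidean numerical range. A numerical range contains the eigenvalues of its operator, and (\ref{compress}) gives
\begin{equation}\label{HS}
\cF(H_m)\subset\cF_C(S).
\end{equation}
Write $\cD(c,\rho)$ for the closed disk with centre $c$ and radius $\rho$. By the Cauchy--Schwarz inequality, $\|T-cI\|_C\le\rho$ implies $\cF_C(T)\subset\cD(c,\rho)$.

Given $c_1>\rho_1>0$, put $\mu_1:=c_1-\rho_1$ and $\mu_2:=c_1+\rho_1$. The image of $\cD(c_1,\rho_1)$ under $g$ is the disk $\cD(c_0,\rho_0)$ determined by
\begin{equation}\label{image}
c_0-\rho_0=g(\mu_1),\qquad c_0+\rho_0=g(\mu_2).
\end{equation}
Since $0<g(\mu_1)<g(\mu_2)<1$, it satisfies $0<\rho_0<c_0<1$.

The first half of the next proposition is the computation behind Elman's residual bound \cite{EES83}. The second half is the M\"obius case of von Neumann's inequality, where it reduces to an identity.

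\begin{prop}\label{norm}
Under (\ref{ass}), there are $c_1>\rho_1>0$ with $\|B-c_1I\|_C\le\rho_1$. For every such pair, the numbers in (\ref{image}) satisfy $\|S-c_0I\|_C\le\rho_0$.
\end{prop}

\begin{proof}
Let $\alpha=\min\Re\,\cF_C(B)$ and $\beta=\|B\|_C$. By Prop.~\ref{BS} and compactness, $0<\alpha\le\beta$. Take any $c_1>\beta^2/\alpha$ and $\rho_1=(c_1^2-\beta^2)^{1/2}$. For $\|y\|_C=1$,
\[
\|(B-c_1I)y\|_C^2\le\beta^2-2\alpha c_1+c_1^2\le\rho_1^2.
\]
For the second claim, write an arbitrary $x\in\cR$ as $(B+\gamma I)y$. Then $Sx=By$, so
\begin{equation}\label{mobius}
(S-g(\mu)I)x=\frac{\gamma}{\mu+\gamma}(B-\mu I)y\qquad(\mu>0).
\end{equation}
Take the real part of the inner product of the two instances $\mu=\mu_1$ and $\mu=\mu_2$. Since $\Re\langle a+b,a-b\rangle_C=\|a\|_C^2-\|b\|_C^2$, this gives
\[
\|(S-c_0I)x\|_C^2-\rho_0^2\|x\|_C^2
=\frac{\gamma^2}{(\mu_1+\gamma)(\mu_2+\gamma)}\left(\|(B-c_1I)y\|_C^2-\rho_1^2\|y\|_C^2\right)\le0.\qedhere
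\]
\end{proof}

Disks that only contain the numerical range require one more estimate. It is usually deduced from Berger's power inequality \cite{Ber65,Pea66}. We prove it directly by averaging over a weighted orbit, a device which, as we recall, goes back to Crabb \cite{Cra71}.

\begin{prop}\label{power}
Let $T$ be an operator on a complex inner product space, and let $\rho>0$. If $|\langle Tx,x\rangle|\le\rho\|x\|^2$ for all $x$, then $\|T^j\|\le2\rho^j$ for all $j\ge1$.
\end{prop}

\begin{proof}
By scaling, assume $\rho=1$. For a vector $v$ and $|z|=1$, put
\[
p(z):=v+zTv+\dots+z^{j-1}T^{j-1}v+\tfrac12z^jT^jv.
\]
Telescoping gives
\[
(I-zT)p(z)=v-\tfrac12z^jT^jv-\tfrac12z^{j+1}T^{j+1}v.
\]
By hypothesis, $\Re\langle(I-zT)p(z),p(z)\rangle\ge0$. Average this over the unit circle. The two polynomials share only the powers $z^0$ and $z^j$, so the result is $\|v\|^2-\frac14\|T^jv\|^2\ge0$.
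\end{proof}

\subsection{Linear convergence}

We can now state the theorem. It remains only to sum the tail of a Taylor series, which is done in the appendix.

\begin{theorem}\label{main}
Assume (\ref{ass}), and let $\gamma>0$, $t\ge0$ and $m\ge1$.
\begin{enumerate}
\item[(i)] There are $c_1>\rho_1>0$ such that $\cF_C(B)\subset\cD(c_1,\rho_1)$ and $\cF_C(S)\subset\cD(c_0,\rho_0)$, where $0<\rho_0<c_0<1$ are given by (\ref{image}).
\item[(ii)] Let $\cD(c_0,\rho_0)$ be any disk with $c_0>\rho_0>0$ that contains $\cF_C(S)$. Let $\Gamma$ be the circle $|\lambda-c_0|=r$, where $\rho_0<r<c_0$. Then for all $v_0,v_1,v_2\in\cR$,
\begin{equation}\label{bound}
\sum_{k=0}^2\|E_m(f_k,v_k)\|_C\le
\max_{\lambda\in\Gamma}\Big(\sum_{k=0}^2|f_k(\lambda)|\,\|v_k\|_C\Big)\cdot
\frac{4r}{r-\rho_0}\Big(\frac{\rho_0}{r}\Big)^m.
\end{equation}
In particular, for affine $u$ and the vectors (\ref{data}), the right side bounds $\|x_\cR(t)-x_a(t)\|_C$. If $\|S-c_0I\|_C\le\rho_0$, the constant $4$ can be replaced by $2$.
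\end{enumerate}
\end{theorem}

\begin{rem}[Comparison with the original statement]\label{compare}
Theorem~1 of \cite{CCW20} has $4$ in place of $4r$. Its disks have the form (\ref{image}), so $r<c_0<1$, and (\ref{bound}) is the stronger inequality. Its input terms are written with $u(0)$ and $u'(0)$, without the factors $tG^{-1}$ and $t^2G^{-1}$ that occur in the exact solution \cite[(30)]{CCW20}. Since (\ref{bound}) holds for arbitrary vectors, the choice $v_1=P_Cu(0)$, $v_2=P_Cu'(0)$ also bounds the three error terms exactly as they are written there.
\end{rem}

\section{An example}\label{example}

Proposition~2.3 of \cite{CCW20} asserts that $\cF_C(B)\subset\cD(c_1,\rho_1)$ with $c_1>\rho_1$ always implies $\cF_C(S)\subset\cD(c_0,\rho_0)$ for the disk (\ref{image}). The argument applies the Berger--Stampfli theorem to an automorphism of the unit disk that does not fix the origin, whereas that theorem requires the origin to be fixed. Jordan blocks are known to show that this requirement is necessary; see \cite{Dru08} and \cite[section~5.3]{KMR16}. Here a Jordan block violates the error bound as well.

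Take $C=I$, $\gamma=1$, $u=0$, $x(0)=(1,1)^\top/\sqrt2$ and
\[
G=\frac12\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad\text{so that}\qquad
B=\begin{pmatrix}2&2\\0&2\end{pmatrix},\qquad
S=\begin{pmatrix}2/3&2/9\\0&2/3\end{pmatrix}.
\]
Then $\cF_C(B)=\cD(2,1)$, whose image under $g$ is $\cD(5/8,1/8)$. For $m=1$ we have $H_1=x(0)^\top Sx(0)=7/9$, a point of $\cF_C(S)$ outside this image. Furthermore,
\[
\|x_a(t)\|=e^{-2t/7},\qquad \|x_\cR(t)\|=\|e^{-tG}x(0)\|\le(1+t/2)e^{-t/2}.
\]
Choose $c_0=5/8$, $\rho_0=1/8$ and $r=1/7$. The minimum of $\Re(1/\lambda)$ on $\Gamma$ is $1/(c_0+r)=56/43$, so the right side of (\ref{bound}) is a constant multiple of $e^{-13t/43}$. Since $2/7<13/43<1/2$, the bound fails for large $t$, whatever constant replaces $4r$. The inclusion assumed in Theorem~\ref{main}(ii) therefore cannot be replaced by $\cF_C(B)\subset\cD(c_1,\rho_1)$.

\begin{rem}[A valid disk from $\cF_C(B)$ alone]
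Assume (\ref{ass}) and $\Re\,\cF_C(B)\ge\mu_1>0$. For $x=(B+\gamma I)y$ we have $(S-I)x=-\gamma y$. Together with (\ref{mobius}), this gives $\Re\langle(S-g(\mu_1)I)x,(S-I)x\rangle_C\le0$. Hence $\|S-c_0I\|_C\le\rho_0$ for the disk with diameter $[g(\mu_1),1]$, which is (\ref{image}) with $\mu_2=\infty$. Theorem~\ref{main}(ii) applies to this disk with constant $2$, and $\rho_0/c_0=\gamma/(2\mu_1+\gamma)$.
\end{rem}

\appendix
\section{Proof of Theorem~\ref{main}}

Part (i) follows from Prop.~\ref{norm}. For part (ii), let $M$ be the maximum in (\ref{bound}), and expand
\[
f_k(\lambda)=\sum_{j\ge0}a_{k,j}(\lambda-c_0)^j,\qquad|\lambda-c_0|<c_0.
\]
Cauchy's formula for the coefficients gives
\begin{equation}\label{cauchy}
\sum_{k=0}^2|a_{k,j}|\,\|v_k\|_C\le
\frac{r^{-j}}{2\pi}\int_0^{2\pi}\sum_{k=0}^2|f_k(c_0+re^{i\theta})|\,\|v_k\|_C\,d\theta\le Mr^{-j}.
\end{equation}

Fix $k$ with $v_k\ne0$, and let $W_m,H_m$ be generated from $v_k$. By (\ref{HS}), the numerical ranges of $S$ and $H_m$, and hence their eigenvalues, lie in $\cD(c_0,\rho_0)$. This disk is inside the disk of convergence, so the series represents both $f_k(S)$ and $f_k(H_m)$. The terms with $j<m$ contribute nothing to $E_m(f_k,v_k)$, by Prop.~\ref{poly}. Applying Prop.~\ref{power} to $S-c_0I$ and to $H_m-c_0I$, we obtain
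\begin{equation}\label{tail}
\|E_m(f_k,v_k)\|_C\le\sum_{j\ge m}|a_{k,j}|\left(\|(S-c_0I)^j\|_C+\|(H_m-c_0I)^j\|\right)\|v_k\|_C
\le4\sum_{j\ge m}\rho_0^j\,|a_{k,j}|\,\|v_k\|_C.
\end{equation}
Summing over $k$ and using (\ref{cauchy}) yields
\[
\sum_{k=0}^2\|E_m(f_k,v_k)\|_C\le4M\sum_{j\ge m}\Big(\frac{\rho_0}{r}\Big)^j
=M\,\frac{4r}{r-\rho_0}\Big(\frac{\rho_0}{r}\Big)^m.
\]
This is (\ref{bound}), and (\ref{split}) gives the bound on $x_\cR(t)-x_a(t)$.

Finally, if $\|S-c_0I\|_C\le\rho_0$, then $\|H_m-c_0I\|\le\rho_0$ by (\ref{compress}). Both powers in (\ref{tail}) then have norm at most $\rho_0^j$, so Prop.~\ref{power} is not needed and $4$ becomes $2$. \qed

\end{document}
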